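# On the Iteration Bound for Cluster-aware Supervised Learning: Sharp Constants with Two Clusters

Claude

*Autonomous unpublished manuscript*

**Abstract.** Chen and Xie solve cluster-aware supervised learning (CluSL) by a regularized alternating minimization (RAM) algorithm that charges $2\epsilon$ for each reassigned sample. They prove that RAM changes the clustering at most $\Gamma/(2\epsilon)$ times, where $\Gamma$ is the initial optimality gap. This paper studies how far that bound can be improved for two-means, the case of two clusters, zero loss and squared Euclidean dissimilarity. We take the worst case over all datasets with an even number $n$ of samples, all dimensions and all initial clusterings. The number of iterations is then $(1/2+o(1))\Gamma/\epsilon$ when $n\ll\Gamma/\epsilon\ll n^2$, and $(1/4+o(1))\Gamma/\epsilon$ when $n^2\ll\Gamma/\epsilon\le\exp(o(n^{1/3}))$. Thus the bound is asymptotically exact in the first range and improves by exactly a factor of two in the second. The hard datasets lie in the unit ball of dimension at most $\log_2(1/\epsilon)$ and require $\Omega(n/\epsilon)$ iterations. For hinge loss with a specified per-cluster ridge penalty and a sufficiently small dissimilarity weight, the constant $1/2$ is sharp in both ranges.

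**Key words:** Clustering, Supervised Learning, Alternating Minimization, Iteration Complexity, Lower Bounds.

## 1. Introduction

When a dataset mixes several populations, it is natural to partition the samples and fit one model to each part. The CluSL framework of Chen and Xie (2022) does both at once, by adding a clustering cost to the training loss. Their RAM algorithm alternates between fitting the models and reassigning the samples, and it penalizes each reassignment by $2\epsilon$. Every change of the clustering therefore lowers the objective by at least $2\epsilon$, so there are at most $\Gamma/(2\epsilon)$ changes.

This argument looks wasteful. For it to be tight, almost every iteration must move a single sample, that sample must barely cover its penalty, and refitting must gain almost nothing. Moreover, this must continue until the run is close to a global optimum. The question matters because the stationarity guarantee of Chen and Xie requires a small $\epsilon$. We show that all these conditions can hold together with only two clusters. In two-means runs much longer than $n^2$, single moves necessarily gain more, and the slowest runs exchange pairs of samples instead.

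### 1.1. Relevant Literature

**Long runs of k-means.** Without the loss and the penalty, RAM is Lloyd's method. Counting Voronoi partitions bounds its iterations by $n^{O(Kp)}$ for $K$ clusters in $\mathbb R^p$ (Inaba et al. 1994). Har-Peled and Sadri (2005) gave an $\Omega(n)$ lower bound with two clusters, and analyzed a lazy variant with a multiplicative switching threshold. With $K$ growing, Arthur and Vassilvitskii (2006) obtained $2^{\Omega(\sqrt n)}$ iterations, and Vattani (2011) obtained $2^{\Omega(n)}$ in the plane. A Lloyd run without ties is also a RAM run for small enough $\epsilon$. However, these lower bounds do not show that the number of iterations is comparable to $\Gamma/\epsilon$.

**Bounds from sufficient decrease.** Pokojovy et al. (2026) derive an $O(1/t)$ rate for Lloyd's method that also depends only on the initial gap. In smooth optimization, bounds of this kind are known to be essentially tight through functions interpolated along a prescribed trajectory (Cartis et al. 2010). That freedom is unavailable here: our runs of length $T$ can come from only $O(\log^3T)$ samples.

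**Threshold networks.** On centrally symmetric data, two-means reduces to the sign iteration used in $L_1$ principal component analysis (Kwak 2008), which is a symmetric threshold network. Such networks can have exponentially long transients (Goles and Olivos 1981, Haken and Luby 1988). From these works and Vattani's we borrow the idea of nested gadgets, each of which restarts the next. Our last gadget is a cascade in the spirit of Har-Peled and Sadri. The new ingredient is a nesting in which all the other gadgets together use an arbitrarily small fraction of the optimality gap.

### 1.2. Summary of Contributions

Let $T$ be the number of iterations that change the clustering. All lower bounds are for even $n$ and a worst-case initial clustering.

(i) For two-means, we prove $T\le\Gamma/(4\epsilon)+n^2/16+1/2$, and a bound $n^{O(p)}$ that is independent of $\epsilon$ (Theorem 1).

(ii) For each $\eta>0$, we construct two-means instances in the unit ball with $\Gamma=\Theta(n)$ and $T\ge(1-\eta)\Gamma/(4\epsilon)$. They exist whenever $\exp(-\zeta n^{1/3})\le\epsilon\le\zeta$, for a small constant $\zeta=\zeta(\eta)$. If also $\epsilon\ge1/(\zeta n)$, we obtain $T\ge(1-\eta)\Gamma/(2\epsilon)$ (Theorem 2). This gives the two sharp constants (Corollary 1).

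(iii) For hinge loss with a per-cluster ridge penalty of weight $n/8$ and a sufficiently small dissimilarity weight, we obtain $T\ge(1-\eta)\Gamma/(2\epsilon)$ throughout the range $\exp(-\zeta n^{1/3})\le\epsilon\le\zeta$ (Theorem 3).

Section 2 gives the setting and the upper bounds. Section 3 constructs a slow switching system, and Section 4 turns it into two-means instances. Section 5 treats classification, and Section 6 concludes.

*Notation:* We write $[n]=\{1,\dots,n\}$ and $(t)_+=\max\{t,0\}$. The norm $\|\cdot\|$ is Euclidean, and $e_j$ is a standard basis vector. Datasets may contain repeated points.

## 2. Model Formulation

### 2.1. Setting

Given samples $(x_i,y_i)$ with $x_i\in\mathbb R^p$, losses $\ell_k$, dissimilarities $S_k$ and a weight $\rho\ge0$, CluSL is the problem

$$v^*=\min_{\delta,\theta,m}\ \sum_{i\in[n]}\sum_{k\in[K]}\delta_{ik}\big[\ell_k(y_i,x_i,\theta_k)+\rho S_k(x_i,m_k)\big].\tag{1}$$

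The binary matrix $\delta$ partitions the samples into $K$ nonempty clusters.

Given $\delta^t$, RAM fits $(\theta,m)$ optimally. Let $R_t$ be the resulting objective value. With these parameters fixed, RAM chooses $\delta^{t+1}$ to minimize the objective plus $\epsilon\sum_{i,k}|\delta_{ik}-\delta^t_{ik}|$. Let $T$ be the first $t$ with $\delta^{t+1}=\delta^t$, and let $\Gamma=R_0-v^*$. Moving a sample changes two entries of $\delta$, so

$$R_t-R_{t+1}\ge2\epsilon\cdot(\text{number of samples moved in iteration }t).\tag{2}$$

Summing gives Theorem 1(ii) of Chen and Xie (2022):

$$T\le\frac{\Gamma}{2\epsilon}.\tag{3}$$

A *two-means instance* has $K=2$, zero losses, $S_k(x,m)=\|x-m\|^2$ and $\rho=1$. Any other positive $\rho$ only rescales $\epsilon$.

### 2.2. Model Properties

Encode a partition into two clusters by labels $s_i\in\{-1,1\}$, and put

$$w=\frac1n\sum_is_ix_i,\qquad\alpha=\frac1n\sum_is_i,\qquad B=\frac{\|w\|^2}{1-\alpha^2}.$$

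**Observation 1.** *In a two-means instance with $\sum_ix_i=0$, the centroids are $m_\pm=\pm w/(1\pm\alpha)$ and the fitted objective is $\sum_i\|x_i\|^2-nB$. RAM moves sample $i$ if*

$$-s_i(x_i^\top w+\alpha B)-\tfrac{\epsilon}{2}(1-\alpha^2)\tag{4}$$

*is positive, and keeps it if (4) is negative.*

*Proof:* The clusters have sizes $n(1\pm\alpha)/2$ and sums $\pm nw/2$. This gives the first two formulas, as well as

$$\|x-m_-\|^2-\|x-m_+\|^2=\frac{4(x^\top w+\alpha B)}{1-\alpha^2}.$$

Each cluster contains a sample that is at least as close to its own centroid as to the other. Hence the nonemptiness constraint never binds, and each sample compares its own gain with $2\epsilon$. Q.E.D.

We first show that (3) can be improved for long runs. Part (i) uses the single-move calculation familiar from Hartigan's method (Telgarsky and Vattani 2010). Part (ii) adapts the counting argument of Inaba et al. (1994) to the clusterings of RAM, which need not be Voronoi partitions.

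**Theorem 1.** *Every run of RAM on a two-means instance satisfies*

*(i) $T\le\Gamma/(4\epsilon)+n^2/16+1/2$, and*

*(ii) $T\le(n+2)^{2p+3}$.*

*Proof:* Center the data. After $t\le T$ iterations, (2) gives $nB\ge2\epsilon t$, so $\|m_+-m_-\|^2\ge4B\ge8\epsilon t/n$.

Suppose iteration $t$ moves a single sample $x$, say from cluster $+$ of size $n_+$ to cluster $-$ of size $n_-$. The reassignment gains at least $2\epsilon$. Refitting then gains

$$\frac{\|x-m_+\|^2}{n_+-1}+\frac{\|x-m_-\|^2}{n_-+1}\ge\frac{\|m_+-m_-\|^2}{n}\ge\frac{8\epsilon t}{n^2}.$$

An iteration that moves several samples gains at least $4\epsilon$. Therefore

$$\Gamma\ge4\epsilon T-2\epsilon\sum_{t\ge0}(1-4t/n^2)_+\ge4\epsilon T-2\epsilon(1+n^2/8),$$

which proves (i).

For (ii), consider the affine function $\|x-m_-\|^2-\|x-m_+\|^2$ in iteration $t$. Record the samples where it exceeds $2\epsilon$ and those where it is below $-2\epsilon$. Halfspaces have VC dimension $p+1$, so they cut out at most $(n+1)^{p+1}$ subsets (Sauer 1972). There are thus at most $(n+1)^{2p+2}$ records.

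Suppose $t<t'<T$ have the same record. Then $\delta^{t+1}$ and $\delta^{t'+1}$ differ only on samples whose two costs in iteration $t'$ differ by at most $2\epsilon$. Evaluating $\delta^{t+1}$ at the centroids of iteration $t'$ gives $R_{t+1}\le R_{t'}+2n\epsilon$. By (2), $t'-t\le n+1$. Each record therefore occurs at most $n+2$ times. Q.E.D.

## 3. A Slow Switching System with Its Analysis

When $\alpha=0$, rule (4) is linear. This motivates the following model.

A *switching system* has finitely many *blocks* $i$, each with a vector $d_i$ and a threshold $f_i>0$. It also has a base vector $w(0)$. For a binary state $u$, define

$$w(u)=w(0)+\sum_iu_id_i,\qquad X_i(u)=(1-2u_i)\,d_i^\top w(u)-f_i.$$

We call $X_i$ the *excess* of block $i$. In one step, all blocks with positive excess flip.

Our system has $L$ levels, each a row of blocks that flip in order, forward or backward. Each traversal of a level causes 16 traversals of the next. Segments called *strokes* reverse the push on the next level. Segments called *gates* then wait until that level has completed its traversal.

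### 3.1. Construction

Fix a large integer $q$ and let $g\in\{1,2\}$. Assume

$$\exp(-\zeta n^{1/3})\le\epsilon\le\zeta,\tag{5}$$

where $\zeta>0$ is sufficiently small in terms of $q$. This also forces $n$ to be large. In the construction and its analysis, constants in $O(\cdot)$ are absolute. Put

$$\omega=q^{-40},\quad\lambda=q^{-6},\quad f=\frac{g\epsilon}{n},\quad a=\min\Big\{\frac1n,\frac{\sqrt f}{q}\Big\},\quad D=\frac fa+a.$$

Let $L$ be the largest integer with $16^{L-1}\cdot2q^4D^2\le\omega$. Let $N$ be the smallest even integer with $16^{L-1}NaD\ge\omega$.

A block $i$ of level $j$ has the vector

$$d_i=l_ie_j+c_ie_{j+1}+h_ie_{L+j}\in\mathbb R^{2L}.$$

We call $l_i>0$ its *length*. The block will later consist of $n_i$ samples, and its threshold is $f_i=n_i\epsilon/n$.

**The last level.** Level $L$ has $N$ blocks, each with $l_i=a$, $c_i=0$ and $n_i=g$. Set

$$a_L=a,\qquad D_L=D,\qquad Q_L=Na/2,\qquad W_L=2D_LQ_L.$$

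**The other levels.** For $j=L-1,\dots,1$, let $q_j=q\min\{j^2,(L-j)^2,L\}$ and define

$$a_j=\sqrt{\frac{W_{j+1}}{q_j^2(2q_j-1)}},\qquad D_j=2q_ja_j,\qquad Q_j=(8q_j^2+51q_j)a_j,\qquad W_j=2D_jQ_j,$$

$$\kappa_j=\frac{2D_{j+1}}{q_j^2},\qquad\gamma_j=\frac{q_j^2a_j^2}{2Q_{j+1}}.$$

Also set $\kappa_0=D_1$. These choices give

$$\kappa_jQ_{j+1}=(2q_j-1)a_j^2\qquad(1\le j<L).\tag{6}$$

Level $j$ consists of 17 gates separated by 16 strokes. The gates have alternating signs $-1,+1,\dots,-1$.

- A gate of sign $\sigma$ has two blocks of length $3q_ja_j$. The first has $c_i=\sigma\gamma_j$ and the second has $c_i=-\sigma\gamma_j$.
- The stroke just before a gate of sign $\sigma$ has $q_j^2$ blocks, each with length $a_j$ and $c_i=\sigma\kappa_j$.

All these blocks have $n_i=2\lceil nl_i/2\rceil$. Every level $j\in[L]$ has total length $2Q_j$.

**Lemma 1.** *The parameters satisfy the following.*

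*(i) $2\le L\le\log_4(1/\epsilon)$, $q^4D\le Q_L\le17q^4D$, and $16^{L-1}N\ge(1-1/q)\omega/f$.*

*(ii) $W_{j+1}\le W_j/16$, $W_1=(1+O(1/q))\omega$, $D_j\le Q_j$, and $\sum_jQ_j=O(q^{-18})$.*

*(iii) For $j<L$, we have $a_j\ge20D$, and each block of level $j$ has $|c_i|\le l_i/10$ and $f_i\le l_ia_j/10$. Also $\kappa_{L-1}\ge a$.*

*(iv) $\sum_in_i\le q^{-17}n$.*

*Proof:* See Appendix A. □

**The base vector.** Let $H_1^0=\lambda$, and let $H_j^0=100Q_j$ for $j\ge2$. For a state $u$, write

$$Z_j=(P_j,C_j,H_j)=(-Q_j,-D_{j+1},H_j^0)+\sum_{i\text{ in level }j}u_i(l_i,c_i,h_i).$$

We use the conventions $D_{L+1}=Q_{L+1}=P_{L+1}=0$ and $C_0=D_1$. Choose $w(0)$ so that

$$w(u)=\sum_{j\in[L]}\big[(P_j+C_{j-1})e_j+H_je_{L+j}\big].\tag{7}$$

Thus $P_j\in[-Q_j,Q_j]$ is the position of level $j$, and $C_{j-1}$ is the push it receives.

A state is *ordered* if, in each level, the blocks with $u_i=1$ form a prefix. Let $Z_j(t)$ be the value of $Z_j$ at the prefix of $t$ blocks. Level $j$ is *at end $\sigma$* if $P_j=\sigma Q_j$. Immediately before and after a gate of sign $\sigma$ we have $C_j=\sigma D_{j+1}$. Between its two blocks we have $C_j=\sigma(D_{j+1}+\gamma_j)$.

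**The components $h_i$.** Fix $\tau>0$ smaller than half of each of $a_j^2$, $\gamma_ja_{j+1}$ and $a_j\kappa_{j-1}$, for all $j<L$. Let

$$\nu_j=3q_ja_jD_j+\gamma_jQ_{j+1}-f_i-\tau,$$

where $i$ is any gate block of level $j$. Then $0\le\nu_j\le l_i^2$. For the $i$th block of level $j$, put $v_i=(\|Z_j(i)\|^2-\|Z_j(i-1)\|^2)/2$. We choose the $h_i$ successively, with $|h_i|\le l_i/10$, so that

$$v_i=\begin{cases}\|d_i\|^2/2-\nu_j&\text{for the first block of a gate,}\\ \nu_j-\|d_i\|^2/2&\text{for the second block of a gate,}\\0&\text{for all other blocks.}\end{cases}\tag{8}$$

To see that this is possible, note that the earlier choices ensure $H_j(i-1)\ge99Q_j$. Also $|P_j|,|C_j|\le Q_j$ at every prefix, and $l_i\le Q_j$. For $|h_i|\le l_i/10$, the difference of the two sides of (8) is therefore $h_iH_j(i-1)$ plus terms of total magnitude at most $3l_iQ_j$. It changes sign between $h_i=-l_i/10$ and $h_i=l_i/10$, so it has a zero.

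For any blocks $i,i'$ of the same level, we now have

$$0.98\,l_il_{i'}\le d_i^\top d_{i'}\le1.02\,l_il_{i'}.\tag{9}$$

### 3.2. Trajectory Analysis

Write $o_i=1-2u_i$ for the direction in which block $i$ would flip. Suppose its level $j$ is at prefix $t$. Let $J_i$ be the set of blocks that come before $i$ in that direction:

$$J_i=\{t+1,\dots,i-1\}\ \text{ if }i>t,\qquad J_i=\{i+1,\dots,t\}\ \text{ if }i\le t.$$

The definition of $v_i$ gives

$$o_i(l_i,c_i,h_i)\cdot Z_j(t)=o_iv_i-\tfrac12\|d_i\|^2-\sum_{i'\in J_i}d_i^\top d_{i'}.\tag{10}$$

By (7), the excess in an ordered state is therefore

$$X_i=Y_i-\sum_{i'\in J_i}d_i^\top d_{i'},\qquad Y_i=o_i(v_i+l_iC_{j-1}+c_iP_{j+1})-\tfrac12\|d_i\|^2-f_i.\tag{11}$$

**Lemma 2.** *Started from $u=0$, the system visits only ordered states, flips one block per step, and stops after at least $16^{L-1}N$ steps. No excess along the run is zero. Whenever level $L$ is not at an end, every block satisfies $|X_i|\ge q^{-4}l_ia$.*

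*Proof:* We describe a schedule and verify that the system follows it.

*Step 1: The schedule.* A *sweep* of level $L$ flips its blocks in order from one end to the other. A sweep of level $j<L$ does the same, but inserts a sweep of level $j+1$ after each stroke. The schedule is one forward sweep of level 1. It contains $16^{L-1}$ sweeps of level $L$. Since 16 is even, all levels beyond $j$ are at end $-1$ whenever a sweep of level $j$ starts or finishes.

At a state of the schedule, call the level of the next flip *active*. Levels with smaller index are *waiting*, and those with larger index are *resting*. In the final state, all levels are resting.

Give each active or waiting level the direction $o\in\{\pm1\}$ of its current sweep. A resting level is at an end, and we give it the inward direction. The *front* of a level is its next block in direction $o$. For a given direction, the two blocks of a gate are its *entry* and *exit*, in the order met.

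Let $\varphi=D_j-oC_{j-1}$. The values of $C_{j-1}$ recorded in Section 3.1 give three facts.

- If level $j$ is waiting, then $\varphi=0$. Its front is the entry of a gate of some sign $\sigma$, and level $j+1$ is not at end $\sigma$.
- If level $j$ is active, then $\varphi=0$. If also $j<L$, then level $j+1$ is at end $\sigma$, where $\sigma$ is the sign of the gate that level $j$ reached most recently.
- If level $j$ is resting, then $\varphi\ge\kappa_{j-1}$. Indeed, its inward push reaches $D_j$ only with the last flip of a stroke of level $j-1$. Level 1 rests only in the final state, where $\varphi=2D_1$.

A block with $o_i=-o$ occurs only in an active or waiting level. For such a block we use its own direction, for which $\varphi=2D_j$.

*Step 2: The excesses in a level $j<L$.* Use units in which $a_j=1$. For a gate of sign $\sigma$, let $r=Q_{j+1}-\sigma P_{j+1}$ be the distance of level $j+1$ from end $\sigma$. Then $0\le\gamma_jr\le q_j^2$. Substituting (8) into (11) gives

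$$Y_i=\begin{cases}2q_j-\varphi+o_ic_iP_{j+1}-\|d_i\|^2/2-f_i&\text{for a stroke block,}\\ \tau-3q_j\varphi-\gamma_jr&\text{for an entry,}\\12q_j^2-3q_j\varphi+\gamma_jr-\|d_i\|^2-2f_i-\tau&\text{for an exit.}\end{cases}$$

By (6), stroke blocks have $|c_iP_{j+1}|\le2q_j-1$. In an active level, consider the stroke that follows the most recently reached gate. Its blocks that are still to be flipped have $o_ic_i=-\sigma\kappa_j$, and hence

$$o_ic_iP_{j+1}=-(2q_j-1).\tag{12}$$

*Step 3: Blocks other than the front.* If $o_i=-o$, then $\varphi=4q_j$. The three expressions for $Y_i$ are then at most $-3/2$, $\tau-12q_j^2$ and $-8q_j^2$, respectively.

If $o_i=o$, then $J_i$ is nonempty, and we apply (9).

- An entry has $X_i\le\tau-0.98\cdot3q_j$.
- An exit has its own entry in $J_i$, so $X_i\le4q_j^2-0.98\cdot9q_j^2$.
- A stroke block with a whole gate in $J_i$ has $X_i\le4q_j-0.98\cdot6q_j$.
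- For any other stroke block, the front is not an entry. The level is therefore active and (12) applies, so $X_i\le1/2-0.98$.

In the original units, every block other than the front has $X_i\le-0.4\,l_ia_j$.

*Step 4: The front.* Here $X_i=Y_i$, and we again take $a_j=1$. In an active level there are three cases.

- A stroke block has $X_i\ge1-0.51-0.1>0$, by (12).
- An entry has $X_i=\tau>0$.
- An exit has $X_i\ge(12-9.18)q_j^2-0.6q_j-\tau>0$.

In a resting level, the front is an entry with $\varphi\ge\kappa_{j-1}$, so $X_i<0$. In a waiting level, the front is an entry with $r\ge a_{j+1}$, so $X_i\le-\gamma_jr/2<0$.

*Step 5: The last level.* In the original units, $Y_i=a^2-a\varphi-\|d_i\|^2/2$. If level $L$ is active, its front has $X_i\ge0.49a^2$ and its other blocks have $X_i\le-0.48a^2$. If it is resting, then $\varphi\ge\kappa_{L-1}\ge a$, and all its excesses are negative.

Thus the scheduled block has positive excess and all others have negative excess. The system follows the schedule and then stops.

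*Step 6: The margin.* If level $L$ is not at an end, it is active and all other levels are waiting. Since $a_j\ge a$, only the waiting fronts remain to be checked. They satisfy

$$\frac{|X_i|}{l_i}\ge\frac{\gamma_jr}{6q_ja_j}=\frac{q_ja_jr}{12Q_{j+1}}.$$

For $j<L-1$, we have $r\ge3q_{j+1}a_{j+1}$, $Q_{j+1}\le9q_{j+1}^2a_{j+1}$ and $q_{j+1}\le4q_j$. The right side is then at least $a_j/144$. For $j=L-1$, we have $r\ge a$, $a_j\ge20D$ and $Q_L\le17q^4D$, so it is at least $a/(11q^3)$. Both bounds exceed $q^{-4}a$. Q.E.D.

Since $\Gamma$ refers to the global optimum, we must also control the states that the system never visits.

**Lemma 3.** *Every state satisfies $\|w(u)-\lambda e_{L+1}\|=O(q^{-18})$. Moreover, $M=\max_u\|w(u)\|$ satisfies*

$$M^2-\|w(0)\|^2\le2(1+O(1/q))\omega.$$

*Proof:* By (7) and (9), $\|w(u)-\lambda e_{L+1}\|=O(\sum_jQ_j)$, which gives the first claim. Expanding (7) yields

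$$\tfrac12\big(\|w(u)\|^2-\|w(0)\|^2\big)=D_1(P_1+Q_1)+\sum_{j\in[L]}\Psi_j,$$

where

$$\Psi_j=\tfrac12\big(\|Z_j\|^2-\|Z_j(0)\|^2\big)+C_jP_{j+1}-D_{j+1}Q_{j+1}.$$

The term $D_1(P_1+Q_1)$ is at most $W_1$. Let $A_j$ be the largest block length in level $j$. We show that $\Psi_j\le40A_j^2$ for each fixed $P_{j+1}\in[-Q_{j+1},Q_{j+1}]$.

First suppose that level $j$ is at a prefix. At most 34 of its $v_i$ are nonzero, and each has magnitude at most $A_j^2$. For $j<L$, we also have $C_jP_{j+1}-D_{j+1}Q_{j+1}\le\gamma_jQ_{j+1}\le A_j^2$. Hence $\Psi_j\le35A_j^2$.

For a general state, choose a prefix whose position is within $A_j$ of $P_j$. Let $I$ be the set of blocks on which the two differ, and let $\Lambda$ be their total length. Take $o_i$ and $J_i$ relative to the prefix. By (10), flipping $I$ changes $\Psi_j$ by

$$\sum_{i\in I}o_i(v_i+c_iP_{j+1})-\sum_{i\in I}\Big(\tfrac12\|d_i\|^2+\sum_{i'\in J_i}d_i^\top d_{i'}\Big)+\tfrac12\Big\|\sum_{i\in I}o_id_i\Big\|^2.$$

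The first sum is at most $2A_j\Lambda$, by (6) and (8). Let $\Lambda_\pm$ be the total length of the blocks in $I$ with $o_i=\pm1$. Keeping only the terms with $i'\in I$ and using (9), the second sum is at least $0.49(\Lambda_+^2+\Lambda_-^2)\ge0.245\Lambda^2$. The last term is at most $A_j^2/2+0.01\Lambda^2$. The change is therefore at most

$$2A_j\Lambda-0.235\Lambda^2+A_j^2/2\le5A_j^2.$$

Finally, $A_j^2\le9W_{j+1}/q$ for $j<L$, and $A_L^2\le W_L/q$. Lemma 1(ii) gives $\sum_j\Psi_j\le O(W_1/q)$ and completes the proof. Q.E.D.

## 4. Lower Bounds for Two-Means

We now realize the switching system by a dataset.

**Theorem 2.** *For every $\eta\in(0,1)$ there are $b,\zeta>0$ such that the following holds for all even $n$ and all $\epsilon$ satisfying (5).*

*(i) There are a two-means instance with $n$ samples in the unit ball of $\mathbb R^p$, where $p\le\log_2(1/\epsilon)$, and an initial clustering such that*

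$$\Gamma\le bn\qquad\text{and}\qquad T\ge(1-\eta)\frac{bn}{4\epsilon}.$$

*(ii) If also $\epsilon\ge1/(\zeta n)$, there is such an instance with*

$$\Gamma\le bn\qquad\text{and}\qquad T\ge(1-\eta)\frac{bn}{2\epsilon}.$$

*No ties occur in either run.*

*Proof:* Use the system of Section 3 with $g=2$ for (i) and $g=1$ for (ii). Its dimension is $2L\le\log_2(1/\epsilon)$. Let $\mu=\sum_in_i/n\le q^{-17}$.

*Step 1: The dataset.* For block $i$, put $z_i=nd_i/(2n_i)$. Since $n_i\ge nl_i$, we have $\|z_i\|\le1$. We place and label the samples of the block as follows.

- If $n_i$ is even, place $n_i/2$ samples at $z_i$ with label $2u_i-1$, and $n_i/2$ samples at $-z_i$ with the opposite label.
- If $n_i=1$ and the block is the $i$th of level $L$, place one sample at $(-1)^iz_i$ with label $(-1)^i(2u_i-1)$.

In both cases the block contributes $(u_i-1/2)d_i$ to $w$.

Let $\bar w=w(0)+\frac12\sum_id_i$, and let $-n\xi$ be the sum of the samples placed so far. Then $\|\xi\|\le\mu$. The number $(1-\mu)n$ of remaining samples is even, and we call these samples *anchors*. Place half of them at $(\xi+\bar w)/(1-\mu)$ with label $+1$, and half at $(\xi-\bar w)/(1-\mu)$ with label $-1$.

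The data sum to zero, and by Lemma 3 they lie in the unit ball. The vector $w$ of Observation 1 equals $w(u)$. We start RAM at $u=0$.

*Step 2: RAM follows the system.* In an ordered state, the alternating signs give $|\alpha|\le2/n$. Moreover, $\alpha=0$ if $g=2$ or if level $L$ is at an end.

By Lemma 3, an anchor $x$ with label $s$ satisfies $s(x^\top w+\alpha B)\ge\lambda^2/2$, so it stays. For a sample of block $i$, multiplying (4) by $2n_i/n$ gives $X_i(u)$ plus an error of magnitude at most

$$\frac{2n_i}{n}\Big(|\alpha|B+\frac{\epsilon\alpha^2}{2}\Big).$$

The error vanishes when $\alpha=0$. Otherwise we are in case (ii), and level $L$ is not at an end. Taking $\zeta\le q^{-2}$ gives $a=1/n$, and hence $n_i\le3nl_i$. Since $n$ is large, the error is $O(\lambda^2l_ia)=O(q^{-12}l_ia)$. This is below the margin in Lemma 2.

RAM therefore follows the system without ties. Lemmas 1 and 2 give

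$$T\ge(1-1/q)\frac{n\omega}{g\epsilon}.\tag{13}$$

*Step 3: The global optimum.* Consider any partition into two nonempty clusters, including one that splits blocks or anchors. We claim that

$$B\le(1+10\mu^2)M^2.\tag{14}$$

The anchors contribute $t\bar w+t'\xi$ to $w$, where $t$ and $t'$ are half the difference and half the sum of the mean labels of the two anchor groups. Thus $|t|+|t'|\le1$. After exchanging the labels if necessary, $t\ge0$. Put $\beta=1-t$, so that $|\alpha|\le\beta+\mu$.

The other samples contribute $w'=\frac12\sum_it_id_i$ for some $t_i\in[-1,1]$. We have $\|w'\|\le\mu$, and $\|\bar w+w'\|\le M$ by convexity. Therefore

$$\|w\|=\|t(\bar w+w')+\beta w'+t'\xi\|\le(1-\beta)M+2\beta\mu\le(1-0.9\beta)M.\tag{15}$$

If $|\alpha|\le3\mu$, then (14) follows at once. If $3\mu<|\alpha|\le1/2$, then $\beta\ge2|\alpha|/3$, and

$$\|w\|^2\le(1-0.6|\alpha|)^2M^2\le(1-\alpha^2)M^2.$$

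It remains to treat $|\alpha|>1/2$. Write each sample as $x=x'+x''$, where $x'=\pm\bar w/(1-\mu)$ on the anchors and $x'=0$ elsewhere. Both parts have mean zero, and the mean of $\|x''\|^2$ is at most $2\mu$. Hence

$$w=\frac1n\sum_i(s_i-\operatorname{sign}\alpha)x_i'+\frac1n\sum_i(s_i-\alpha)x_i''.$$

The first term has norm at most $(1-|\alpha|)M/(1-\mu)$. By the Cauchy–Schwarz inequality, the second has norm at most $\sqrt{2\mu(1-\alpha^2)}$. Since $M\ge\lambda=q^{-6}$, we obtain

$$\sqrt B\le\frac{M}{\sqrt3(1-\mu)}+\sqrt{2\mu}<M.$$

This proves (14).

Initially $B=\|w(0)\|^2$. Since $\mu^2M^2=O(q^{-46})$, Observation 1, (14) and Lemma 3 give $\Gamma<bn$ with $b=2(1+C/q)\omega$, for an absolute constant $C$. Comparing with (13) and taking $q$ large proves both parts. Q.E.D.

The upper and lower bounds now match. Let $T^*(n,G)$ be the largest $T$ over all two-means runs with $n$ samples and $\Gamma/\epsilon\le G$, in any dimension.

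**Corollary 1.** *Let $n\to\infty$ through even integers, and let $G=G(n)$. Then*

$$\frac{T^*(n,G)}{G}\longrightarrow\begin{cases}1/2&\text{if }G/n\to\infty\text{ and }G/n^2\to0,\\1/4&\text{if }G/n^2\to\infty\text{ and }\log G=o(n^{1/3}).\end{cases}$$

*Proof:* The upper bounds are (3) and Theorem 1(i). For the lower bounds, fix $\eta$ and put $\epsilon=bn/G$. For large $n$, Theorem 2(ii) applies in the first case and Theorem 2(i) in the second. Then let $\eta\to0$. Q.E.D.

We make three remarks on these instances.

(i) Early stopping does not help. Every iteration moves at least $g$ samples, so (2) gives $R_t-v^*\ge(1-\eta)(1-t/T)\Gamma$ for all $t\le T$.

(ii) By Theorem 1(ii), $T=\Omega(n/\epsilon)$ requires $p=\Omega(\log(1/\epsilon)/\log n)$. Our dimension is therefore optimal up to a factor $O(\log n)$.

(iii) The constants $b$ and $\zeta$ are very small. The results limit worst-case guarantees and do not describe typical running times.

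No clustering repeats during a run, so $T<2^n$. A lower bound of order $n/\epsilon$ thus cannot persist below an exponentially small $\epsilon$. With a small loss in the exponent, our construction reaches that scale.

**Proposition 1.** *For every $\eta\in(0,1)$ there is $\zeta>0$ such that, for all even $n$ and $e^{-\zeta n}\le\epsilon\le\zeta$, some two-means run on $n$ samples in the unit ball has $T\ge\zeta n\epsilon^{-1+\eta}$.*

*Proof:* Use $g=2$ and $q_j=q$ for all $j$. Then $W_j/W_{j+1}$ equals the constant $\vartheta=16+220/(2q-1)$. Replace $16$ by $\vartheta$ in the definitions of $L$ and $N$, so that again $W_1=(1+O(1/q))\omega$.

The levels $j<L$ now have $O(q^2L)$ blocks in total, so Lemma 1(iv) needs only $L\le\zeta n$. The other estimates in Appendix A hold as before, except that the lower bound on the number of steps becomes

$$16^{L-1}N\ge(16/\vartheta)^L\frac{\omega}{2f}\ge\epsilon^{14/q}\frac{n\omega}{4\epsilon}.$$

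Lemmas 2 and 3 and Steps 1 and 2 of Theorem 2 apply unchanged. Take $q\ge14/\eta$. Q.E.D.

## 5. Extension: Cluster-aware Classification

The factor of two in Theorem 1(i) comes from the effect of a single move on the centroids. A supervised model need not have this effect.

Take $K=2$, responses $y_i\in\{\pm1\}$, the hinge loss $(1-y\theta^\top x)_+$ and squared Euclidean dissimilarity. Add the ridge penalty

$$\frac n8\big(\|\theta_+\|^2+\|\theta_-\|^2\big)$$

to (1), so that RAM fits a soft-margin support vector machine in each cluster. This penalty is charged per cluster rather than per sample, which leaves (2) and (3) valid.

**Theorem 3.** *For every $\eta\in(0,1)$ there are $b,\zeta>0$ such that the following holds for all even $n$ and all $\epsilon$ satisfying (5). There are $n$ labeled samples in the unit ball of $\mathbb R^p$, where $p\le\log_2(1/\epsilon)$, and an initial clustering for which the above model has*

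$$\Gamma\le bn\qquad\text{and}\qquad T\ge(1-\eta)\frac{bn}{2\epsilon},$$

*for $\rho=0$ and for all $\rho>0$ that are sufficiently small in terms of the instance.*

*Proof:* Let $\tilde x_i$ be the points built in Step 1 of Theorem 2 with $g=1$. That step and inequality (15) do not use the assumption $\epsilon\ge1/(\zeta n)$. Choose the responses arbitrarily, and put $x_i=y_i\tilde x_i$. Define $w$ using the points $\tilde x_i$.

First let $\rho=0$. Replace each hinge loss by its lower bound $1-\theta^\top\tilde x_i$. Since the $\tilde x_i$ sum to zero, the unique minimizers are then $\theta_\pm=\pm2w$. By (15), $\|2w\|\le2M<1$ for every clustering, so the lower bound is exact at these minimizers. They therefore also minimize the hinge objective, and the fitted value is $n-n\|w\|^2$.

Moving sample $i$ gains $-4s_i\tilde x_i^\top w$. Comparing this with $2\epsilon$ gives exactly the switching rule, whatever the cluster sizes. Hence (13) holds with $g=1$. By (15) and Lemma 3,

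$$\Gamma\le n\big(M^2-\|w(0)\|^2\big)<bn,$$

with $b$ as in Theorem 2.

The run depends on finitely many strict inequalities, and $\Gamma$ is continuous in $\rho$. Both conclusions therefore persist for small $\rho>0$. Q.E.D.

## 6. Conclusion

For two-means, the iteration bound of RAM has the right leading constant when $n\ll\Gamma/\epsilon\ll n^2$. It is too large by exactly a factor of two when $n^2\ll\Gamma/\epsilon\le\exp(o(n^{1/3}))$. For the regularized hinge model of Section 5, no constant-factor improvement is possible in either range. We have not determined the two-means constant when $\Gamma/\epsilon$ is of order $n^2$, or beyond the stretched-exponential range. We also do not know whether Theorem 1(i) extends to more clusters, or whether equally slow runs can arise from a random initial clustering.

## Appendix A. Proof of Lemma 1

The definitions give $a^2\le f/q^2$ and

$$\max\{\epsilon,\sqrt{\epsilon/n},a\}\le D\le2\max\{2\epsilon,q\sqrt{2\epsilon/n}\}.\tag{16}$$

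(i) For small $\zeta$, the upper bound in (16) gives $L\ge2$. The lower bound gives $16^L\le\epsilon^{-2}$. By the choice of $L$,

$$q^4D\le\frac{\omega}{2\cdot16^{L-1}D}<16q^4D.$$

By the choice of $N$, the number $Q_L$ is at least the middle term and exceeds it by at most $a$. This gives the bounds on $Q_L$, and also $16^{L-1}W_L=(1+O(q^{-4}))\omega$. Finally,

$$16^{L-1}N\ge\frac{\omega}{f+a^2}\ge(1-1/q)\frac{\omega}{f}.$$

(ii) For $j<L$,

$$\frac{W_j}{W_{j+1}}=16+\frac{220}{2q_j-1}\in\big[16,\ 16(1+14/q_j)\big].$$

Since $\sum_j1/q_j\le5/q$, it follows that $W_1=(1+O(1/q))\omega$.

The inequality $D_j\le Q_j$ follows from the definitions and (i). Also $Q_j/(2D_j)\le9q^4j^2$ for every $j\in[L]$. Hence

$$Q_j^2=W_j\,\frac{Q_j}{2D_j}\le9q^4j^2\,16^{1-j}W_1,$$

so $\sum_jQ_j=O(q^2\sqrt\omega)=O(q^{-18})$.

(iii) Every integer $t\ge1$ satisfies $16^{t-1}/t^6\ge1/4$. Taking $t=L-j$ gives

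$$a_j^2\ge\frac{16^{t-1}W_L}{2q^3t^6}\ge\frac{W_L}{8q^3}\ge\frac{qD^2}{4}\ge400D^2.$$

By (16), it follows that

$$f_i\le\epsilon l_i+2\epsilon/n\le Dl_i+2D^2\le l_ia_j/10.$$

By (6),

$$\Big(\frac{\kappa_j}{a_j}\Big)^2=\frac{(2q_j-1)W_{j+1}}{q_j^2Q_{j+1}^2}\le\frac4q,\qquad\frac{\gamma_j}{3q_ja_j}=\frac{q_ja_j}{6Q_{j+1}}\le\frac{\kappa_j}{a_j}.$$

Hence $|c_i|\le l_i/10$. Since $q_{L-1}=q$, we also have $\kappa_{L-1}\ge2f/(aq^2)\ge a$.

(iv) A level $j<L$ has $16q_j^2+34$ blocks, and $q_j\le qL$. Also $L\le\zeta n^{1/3}$, by (i) and (5). For the last level,

$$N\le34q^4(1+f/a^2)\le34q^4(1+q^2+2\epsilon n).$$

Therefore

$$\frac1n\sum_in_i\le2\sum_jQ_j+O\big(q^2\zeta^3+q^6/n+q^4\zeta\big)\le q^{-17},$$

when $q$ is large and $\zeta$ is sufficiently small in terms of $q$. Q.E.D.
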